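# Synchronizing Rankings from Partial Orders: When Feedback Halves the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact synchronization of a ranking of $n$ items when the receiver holds a partial order that is consistent with the ranking and has at most $2^k$ linear extensions. The genie-aided limit is about $k$ bits. For $n\ll k\ll n\log n$, we prove that the optimal deterministic protocol without feedback sends $(2+o(1))k$ bits in the worst case. Equivalently, the Gilbert–Varshamov bound for the associated permutation codes has the correct leading constant. In the same range, one feedback bit lowers the forward cost to at most $(7/4+o(1))k$, and any unbounded number of feedback bits lowers it to $(1+o(1))k$. For $k=Rn\log n$ with $R$ fixed, a protocol without feedback can save a constant fraction of the description of the ranking if and only if $R<2/3$. The protocols are not computationally efficient.

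## I. Introduction

A node that needs a ranking often knows part of it already. It may hold an old copy with items missing, the outcomes of some pairwise comparisons, or several sorted lists that still have to be merged. In each case its knowledge is a partial order, and the desired ranking is a linear extension of that order.

Su and Milenkovic [1] introduced the synchronization of rankings over a two-way channel. They compared protocols with genie-aided limits and treated the feedback link as a separate, scarce resource. Their motivating examples include a receiver that holds only a partial order, but their analysis concerns deletions, insertions, translocations and transpositions. Deletions are a special case of the partial order model. A ranking with $d$ items deleted is a chain together with $d$ isolated items, and its $\binom nd d!$ linear extensions are exactly what their genie counts. We ask what the genie is worth when the partial order is arbitrary.

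Two lines of earlier work bear on this question. In sorting under partial information, Fredman [2], Kahn and Kim [3] and Cardinal et al. [4] recover the ranking with a number of comparisons close to the genie-aided limit. Viewed as protocols, their algorithms use the feedback link to name every comparison. In zero-error source coding, Witsenhausen [5] expressed the one-way cost as a chromatic number. Orlitsky [6] showed that for balanced sources one-way communication costs at most about twice the optimum, that some such sources need this factor, and that three messages are asymptotically optimal.

The factor of two comes from greedy coloring, that is, from the Gilbert–Varshamov (GV) bound. Whether it is necessary for a given natural error model is usually hard to decide. For $t$ deletions in binary strings, the GV coefficient $2t$ was only recently lowered to $2t-1$ [7], against a lower bound of $t$. For rankings with a known partial order, we know of no earlier lower bound above the genie-aided limit.

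The problem is as follows. The transmitter stores a ranking $\sigma$ of $n$ items. The receiver stores a partial order $P$, unknown to the transmitter, such that $\sigma$ extends $P$ and $P$ has at most $2^k$ linear extensions. Both know $n$ and $k$, and the receiver must always recover $\sigma$. Let $F_b(n,k)$ be the least worst-case number of forward bits over deterministic protocols with at most $b$ feedback bits. We consider two models.

- *The one-way model:* $b=0$.
- *The limited feedback model:* $b\ge1$ is constant or grows arbitrarily slowly.

Our main result is that
$$F_0(n,k)=(2+o(1))k\qquad\text{whenever } k/n\to\infty \text{ and } k/(n\log n)\to0 .$$
The lower bound applies to every one-way protocol, and it holds even if $P$ is promised to be a disjoint union of sorted lists. In the same range, an adaptation of Orlitsky's method gives $F_1\le(7/4+o(1))k$, and $F_b=(1+o(1))k$ when $b\to\infty$. Thus feedback saves exactly half of the forward cost, to first order. Some restriction on $k$ is needed at each end. For $2\le k\le n$ we show that $F_0=\Theta(k\log(2n/k))$. For $k=Rn\log n$ with fixed $R\in(0,1)$, we show that $F_0=(1-o(1))n\log n$ if and only if $R\ge2/3$.

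Section II collects notation and counting lemmas. Section III treats the one-way model and Section IV the limited feedback model. Section V covers the two ends of the range of $k$.

## II. Notation and Preliminaries

Logarithms are binary. A ranking $\sigma=(\sigma_1,\dots,\sigma_n)\in\mathbb S_n$ lists the items of $[n]$, and $r_\sigma(x)\in\{0,\dots,n-1\}$ is the number of items that precede $x$. We write $e(P)$ for the number of linear extensions of $P$, and call $P$ *admissible* if $e(P)\le2^k$. The deletion orders have $n!/(n-d)!$ linear extensions, and consecutive values differ by a factor of at most $n$. Hence, for $k\le\log n!$ and every $b$, we have the genie-aided bound
$$F_b(n,k)\ge k-\log n. \tag{1}$$

**Definition 2.1.** The partial order $\sigma\wedge\tau$ consists of the comparisons on which $\sigma$ and $\tau$ agree. Distinct rankings are *confusable* if $\sigma\wedge\tau$ is admissible.

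Two distinct rankings are confusable exactly when they extend a common admissible order. A one-way protocol is therefore a proper coloring of the confusability graph [5].

We use two standard facts. First, restricting $P$ to a subset of the items cannot increase $e(P)$. Second, if the longest chain of $P$ has $h$ items, then grouping the items by the length of the longest chain ending at them gives $h$ antichains, whose sizes $n_1,\dots,n_h$ satisfy
$$e(P)\ge n_1!\cdots n_h!. \tag{2}$$
We also use $n!\ge(n/3)^n$.

**Lemma 2.1.** Suppose each item $x$ has a label $c(x)$, and items with equal labels form a chain of $P$. If the labels have positive weights $\omega(\cdot)$ of total at most one, then
$$\log e(P)\le\sum_x\log\frac1{\omega(c(x))}.$$

*Proof.* A linear extension $\tau$ is determined by the word $(c(\tau_1),\dots,c(\tau_n))$. Each such word has product weight $\prod_x\omega(c(x))$, and all words of length $n$ have total weight at most one. ∎

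The *greedy decomposition* of $P$ repeatedly removes a longest chain. Suppose $x$ lies in the $c(x)$-th chain removed, and that this chain has length $\ell(x)$. The *level* of $x$ is $v(x)=\lfloor\log(n/\ell(x))\rfloor$. The next lemma is a variant of estimates in [3], [4].

**Lemma 2.2.**

(a) A chain of $P$ has at most $n/2^v$ items of level $v$.

(b) $\log e(P)\le\sum_x(v(x)+1)$.

(c) If $P$ is admissible, then $\sum_xv(x)\le k+O(n\log(2+k/n))$.

*Proof.* All items of level $v$ are still present when the length of a longest chain first drops to $n/2^v$ or below. This gives (a). Part (b) is Lemma 2.1 with each chain weighted by its length divided by $n$.

For (c), we use Stanley's theorem [8] that $e(P)/n!$ is the volume of the polytope of vectors $y\ge0$ whose sum over every chain is at most one. By (a), this polytope contains the point
$$y_x=\frac{2^{v(x)}}{n(v(x)+1)(v(x)+2)}$$
and the box below it. Hence $2^k\ge3^{-n}\prod_x2^{v(x)}(v(x)+2)^{-2}$. By concavity, the mean level $\bar v$ satisfies $\bar v-2\log(\bar v+2)\le k/n+\log3$, and (c) follows. ∎

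**Lemma 2.3.** There is a number $\Gamma=\Gamma(n,k)\ge2$ with
$$\log\Gamma\le k+O(n\log(2+k/n))$$
and the following property. For every $\sigma$ and $t\ge1$, at most $\Gamma^{t+1}$ ordered $t$-tuples of rankings extend, together with $\sigma$, a common admissible order. In particular, at most $\Gamma^2$ rankings are confusable with $\sigma$.

*Proof.* Let $S$ be the bound in Lemma 2.2(c), rounded up. At most $\Gamma=\binom{S+n}{n}2^S$ words $(c_1,\dots,c_n)$ of positive integers satisfy $\sum_i\lfloor\log c_i\rfloor\le S$.

In the greedy decomposition of an admissible order we have $c(x)\le n/\ell(x)$. So $(c(1),\dots,c(n))$ is such a word, and so is $(c(\tau_1),\dots,c(\tau_n))$ for every linear extension $\tau$. Since $\sigma$ gives the order within each chain, these $t+1$ words determine the tuple. ∎

**Lemma 2.4.** If $\mathcal C\subseteq\mathbb S_n$ is nonempty, then $\mathbb S_n$ is covered by $O(n\log n\cdot n!/|\mathcal C|)$ copies of $\mathcal C$, each obtained by renaming the items.

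*Proof.* After $T$ random renamings, a given ranking is uncovered with probability $(1-|\mathcal C|/n!)^T$. This is below $1/n!$ for $T>(n!/|\mathcal C|)\ln n!$. ∎

Renaming items preserves admissibility and confusability.

## III. Synchronization without Feedback

By Lemma 2.3, the following protocol sends at most $2k+O(n\log(2+k/n))$ bits.

> **Protocol 1: One-Way Protocol**
> 1. In advance, color the confusability graph greedily with at most $\Gamma^2+1$ colors.
> 2. The transmitter sends the color of $\sigma$.
> 3. The receiver outputs the linear extension of $P$ with that color.

In a wide range of $k$, no protocol does asymptotically better.

**Theorem 3.1.** For every $\varepsilon>0$ there is $\alpha>0$ such that, for all large $n$ and all $k$ with $n/\alpha\le k\le\alpha n\log n$,
$$(2-\varepsilon)k\le F_0(n,k)\le(2+\varepsilon)k.$$
The lower bound holds even if $P$ is promised to be a disjoint union of chains.

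**Remark 3.2.** Deletions and ties do not show this effect. A ranking extends at most $2^n$ deletion orders and at most $2^n$ weak orders. Under either promise, greedy coloring uses at most $k+n+1$ bits, which is $(1+o(1))k$ when $k/n\to\infty$.

The lower bound follows from a statement about arbitrary dense sets of rankings.

**Lemma 3.3.** Fix an integer $J\ge2$, let $n$ be large, and let $8J\le\kappa\le\frac14(3J)^{-J}\log n$. Suppose $\mathcal C\subseteq\mathbb S_n$ satisfies
$$|\mathcal C|\ge n!\,2^{-(2-1/J)\kappa n}.$$
Then $\mathcal C$ contains two distinct rankings that extend a disjoint union of chains $P$ with $\log e(P)\le(1+4/J)\kappa n$.

*Proof of Theorem 3.1.* Protocol 1 gives the upper bound. For the lower bound, choose $J$ with $(2-1/J)/(1+4/J)\ge2-\varepsilon$, and put $\kappa=k/((1+4/J)n)$. For small $\alpha$, this $\kappa$ lies in the range of Lemma 3.3. If a protocol sends at most $(2-\varepsilon)k$ bits, the rankings that share its most frequent message form a set $\mathcal C$ to which the lemma applies. A receiver holding the resulting $P$ cannot tell the two rankings apart. ∎

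The idea behind Lemma 3.3 is to blur the ranks of a random member of $\mathcal C$ and draw a second member from the posterior distribution. Cut the ranks into *rows* of length $w$. For a blurred item we hide its place within its row, and we reveal its row only up to $w$ possibilities. This hides $2\log w$ bits.

In two situations the item contributes only about $\log w$ to $\log e(P)$. One is that its row does not change. The other is that its new row is spread evenly over the $w$ possibilities, because items with equal displacement then nearly form a chain. Intermediate behavior can cost more. We make it rare by drawing $w$ at random from widely separated scales. Step 4 below uses the telescoping argument behind the pinning lemma of Montanari [9].

*Proof of Lemma 3.3.* All $o(1)$ terms refer to $n\to\infty$ with $J$ fixed, and are uniform in $\kappa$ and $\mathcal C$. For $j\in[J]$, put
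$$a_j=(3J)^{j-1}\big\lfloor(3J)^{-J}\log n\big\rfloor,\qquad w_j=2^{a_j},\qquad \rho_j(\sigma,x)=\lfloor r_\sigma(x)/w_j\rfloor .$$
We call $\rho_j(\sigma,x)$ the row of $x$ at scale $j$. Choose a prime $N_j\in[n/w_j,\,4n/w_j]$. Rows are distinct residues modulo $N_j$, and $w_j<N_j$. Let $\Theta=\lceil\log n\rceil$ and $M=\Theta^3$.

**The experiment.** Make the following independent choices.

- Draw $\sigma$ uniformly from $\mathcal C$.
- Assign each item to a uniformly random one of the *classes* $X_1,\dots,X_M$.
- Give each class the *type* $j\in[J]$ with probability $\delta_j=\kappa/(Ja_j)$, and type $0$ otherwise. Since $\kappa\le a_1/2$, type $0$ has probability at least $1/2$.
- Give each class $X_i$ of type $j\ge1$ a *step* $L_i$, uniform among the nonzero residues modulo $N_j$.
- Draw $\theta$ uniformly from $\{0,\dots,\Theta-1\}$.

The *output* of an item $x\in X_i$ is
$$Z_x=\begin{cases}r_\sigma(x)&\text{if $X_i$ has type }0,\\ \rho_j(\sigma,x)+L_iu_x \bmod N_j&\text{if $X_i$ has type }j\ge1,\end{cases}$$
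where the $u_x$ are independent and uniform on $\{0,\dots,w_j-1\}$.

The classes $X_1,\dots,X_\theta$ are *erased*. Any other class is *exact* if it has type $0$, and *noisy* otherwise. Items inherit these names.

Let $Y$ consist of $\theta$, the partition into classes, and the types, steps and outputs of all classes that are not erased. Draw $\tau$ from the conditional law of $\sigma$ given $Y$, independently of $\sigma$ given $Y$. Then $\tau\in\mathcal C$, and $(\tau,Y)$ has the same law as $(\sigma,Y)$.

For $i>\theta$, let $V_i$ be $Y$ without the type, step and outputs of $X_i$. The type and step of $X_i$ are independent of $(\sigma,V_i)$.

Set $a(x)=a_j$ for a noisy item of type $j$, and $a(x)=0$ for all other items. Let $A=\sum_xa(x)$. Since $\sum_j\delta_ja_j=\kappa$, we have $\mathbb E A\le\kappa n$.

**Step 1: $\tau\ne\sigma$ with probability $1-o(1)$.**
With probability $1-o(1)$, all classes have size $(1+o(1))n/M$. The value of $a(\cdot)$ on a class that is not erased has mean $\kappa$ and variance at most $\kappa\log n$, independently between classes. By Chebyshev's inequality, $A\ge(1-\frac1{8J})\kappa n$ with probability $1-o(1)$.

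Condition on $\theta$, the classes, the types and the steps. The vector of revealed outputs takes at most $Q=(4n)^n2^{-A}$ values, and given $\sigma$ each value has probability at most $2^{-A}$. With probability at least $1-1/n$, the observed value has probability at least $1/(nQ)$. In that case Bayes' rule bounds the posterior probability of every ranking by
$$\frac{nQ2^{-A}}{|\mathcal C|}\le n\,12^n\,2^{(2-1/J)\kappa n-2A}.$$
On the event above, this is at most $n\,12^n2^{-3\kappa n/(4J)}=o(1)$, because $\kappa\ge8J$.

**Step 2: a common chain decomposition.**
Let $x\in X_i$ be noisy of type $j$. Put
$$S_x=\rho_j(\sigma,x),\qquad S'_x=\rho_j(\tau,x),\qquad \Delta_x=S'_x-S_x\in\mathbb Z,$$
$$\nu(x)=1+\#\{y\in X_i:\ y<x,\ S_y=S_x,\ S'_y=S'_x\}\le w_j .$$
Both rows are consistent with $Z_x$. So if $\Delta_x\neq0$, then
$$S'_x\equiv S_x+tL_i\pmod{N_j}\quad\text{for some }0<|t|<w_j. \tag{3}$$
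Since $|\Delta_x|<N_j$, at most $4w_j$ nonzero displacements are possible in this class.

Label $x$ by $(i,\Delta_x,\nu(x))$. Two items with the same label lie in different rows of $\sigma$ and have the same displacement, so $\sigma$ and $\tau$ order them alike. Give all exact items one common label; they have the same ranks in $\sigma$ and $\tau$. Give each erased item its own label. The labels define a disjoint union of chains $P$ that both $\sigma$ and $\tau$ extend.

Give weight $1/4$ to the exact label and $1/(4n)$ to each erased label. Give $(i,\Delta,\nu)$ the weight
$$\frac{\beta(\Delta)}{4M\nu H_n},$$
where $H_n$ is the harmonic number, $\beta(0)=1$, and $\beta(\Delta)=1/(4w_j)$ for each possible $\Delta\ne0$. The total weight is at most one. In Lemma 2.1, a noisy item therefore contributes at most
$$a(x)\mathbf 1[\Delta_x\ne0]+\log\nu(x)+\log(16MH_n). \tag{4}$$
The last term is $O(\log\log n)=o(a(x))$.

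**Step 3: exceptional items are rare.**
For $x\in X_i$ with $i>\theta$, and for any $j\in[J]$, let $p_{x,j}$ be the conditional law of $\rho_j(\sigma,x)$ given $V_i$. Put
$$\lambda_{x,j}(s)=\frac n{w_j}\,p_{x,j}(s).$$
Call a row $s$ *flat* for $x$ at scale $j$ if $\lambda_{x,j}(s)\le w_j^{1/J}$. Call it *sharp* if $\lambda_{x,j}(s)\ge w_j^2$, and *mixed* otherwise. For a noisy item, these words refer to the scale given by its type.

A noisy item $x\in X_i$ of type $j$ is *exceptional* if at least one of the following holds:

(i) $S'_x$ is mixed;

(ii) $S_x+tL_i \bmod N_j$ is a sharp row for some $0<|t|<w_j$.

We first bound the probability of (ii). There are at most $n/w_j^3$ sharp rows. Given $\sigma$, $V_i$ and the type, each $tL_i$ is uniform on the nonzero residues. So (ii) has conditional probability at most
$$\frac{2w_j\cdot n/w_j^3}{N_j-1}\le\frac4{w_j}.$$

For (i), we may replace $\tau$ by $\sigma$, since $(\tau,Y)$ and $(\sigma,Y)$ have the same law. Write $\Lambda_j=\lambda_{x,j}(\rho_j(\sigma,x))$. For $j<j'$, a row at scale $j'$ contains at most $w_{j'}/w_j$ rows at scale $j$. Summing over rows at scale $j$ gives
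$$\mathbb E[\Lambda_{j'}/\Lambda_j\mid V_i]\le1.$$
If the row of $x$ is mixed at both scales, then
$$\Lambda_{j'}/\Lambda_j>w_{j'}^{1/J}/w_j^2\ge w_j\ge w_1 .$$
By Markov's inequality this has probability at most $1/w_1$. The number of mixed scales is at most one plus the number of pairs of mixed scales, so its expectation is at most $1+J^2/w_1$.

The type of $X_i$ is independent of all the $\Lambda_j$, and $\delta_ja_j=\kappa/J$ for every $j$. Combining the two cases gives
$$\mathbb E\sum_{x\text{ exceptional}}a(x)\le\frac{\kappa n}J\Big(1+\frac{J^2}{w_1}\Big)+\frac{4\kappa n}{w_1}=\Big(\frac1J+o(1)\Big)\kappa n. \tag{5}$$

**Step 4: the ranks within a class are nearly independent.**
For $i>\theta$, let
$$D_i=\sum_{x\in X_i}I\big(r_\sigma(x);\,(r_\sigma(y))_{y\in X_i\setminus\{x\}}\big),$$
where mutual information is computed under the conditional law given the observed value of $V_i$. We claim that
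$$\mathbb E\sum_{i>\theta}D_i\le2n. \tag{6}$$

Fix $x$. For $0\le t\le\Theta$, let $U_t$ consist of the class assignments of all items other than $x$, the types and steps of $X_{t+1},\dots,X_M$, and the outputs of the items other than $x$ in those classes. Put $h_t=H(r_\sigma(x)\mid U_t)$. Then $0\le h_0\le\dots\le h_\Theta\le\log n$.

Passing from $U_{t+1}$ to $U_t$ reveals the type, step and outputs of $X_{t+1}\setminus\{x\}$. With probability at least $1/2$, independently of $(\sigma,U_{t+1})$, these outputs are the exact ranks. Hence
$$I\big(r_\sigma(x);\,(r_\sigma(y))_{y\in X_{t+1}\setminus\{x\}}\ \big|\ U_{t+1}\big)\le2(h_{t+1}-h_t).$$

Now condition on $\theta=t$ and $x\in X_i$, where $i>t$. By symmetry among the classes that are not erased, we may take $i=t+1$. Then $V_i$ is equivalent to $U_{t+1}$, so the left side above is the expected contribution of $x$ to $D_i$. Averaging over $t$ bounds this contribution by $2(\log n)/\Theta\le2$. Summing over $x$ proves (6).

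**Step 5: items in flat rows have small multiplicities.**
Fix a noisy class $X=X_i$. Condition on $V_i$, on its type $j$ and on its step, and write $w=w_j$ and $N=N_j$. Let $S$, $S'$ and $Z$ be the vectors of $S_x$, $S'_x$ and $Z_x$ over $x\in X$.

Given $Z$, the vectors $S$ and $S'$ are independent and identically distributed. Also, $Z$ arises from $S$ through a memoryless channel, and $\sum_xH(S_x)-H(S)\le D_i$. Therefore
$$H(S'\mid Z,S)=H(S)-I(S;Z)\ge\sum_{x\in X}H(S_x\mid Z_x)-D_i. \tag{7}$$

Let $q_x$ be the conditional law of $S_x$ given $Z_x$. Define
$$g_x(s)=\frac{q_x(s)}2+\frac{\#\{y\in X:\ y<x,\ S_y=S_x,\ S'_y=s\}}{2w}.$$
A row holds at most $w$ items, so $\sum_sg_x(s)\le1$. Moreover, $g_x$ depends only on $Z$, $S$ and $(S'_y)_{y<x}$. By the chain rule and Gibbs' inequality,
$$\mathbb E\sum_x\log\frac1{g_x(S'_x)}\ge H(S'\mid Z,S).$$
On the other hand, $\mathbb E\log(1/q_x(S'_x))=H(S_x\mid Z_x)$. Subtracting and using (7) yields
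$$\mathbb E\sum_{x\in X}\log\Big(1+\frac{\nu(x)-1}{w\,q_x(S'_x)}\Big)\le D_i+|X|. \tag{8}$$

For $z>0$ and $\nu\ge1$ we have $\nu\le(1+(\nu-1)/z)\max\{1,z\}$. It thus remains to bound $z=wq_x(S'_x)$.

Let $\pi_x$ be the law of $Z_x$. If $S'_x$ is flat, then Bayes' rule and $N\le4n/w$ give
$$w\,q_x(S'_x)=\frac{p_{x,j}(S'_x)}{\pi_x(Z_x)}\le\frac{4w^{1/J}}{N\pi_x(Z_x)} .$$
In that case
$$\log\max\{1,z\}\le\frac{a_j}J+2+\log\Big(1+\frac1{N\pi_x(Z_x)}\Big).$$
Since $Z_x$ takes at most $N$ values, $\mathbb E[1/(N\pi_x(Z_x))]\le1$. By Jensen's inequality, the last logarithm has expectation at most one.

The summands in (8) are nonnegative, so we obtain
$$\mathbb E\sum_{x\in X,\ S'_x\text{ flat}}\log\nu(x)\le D_i+|X|\Big(\frac{a_j}J+4\Big).$$
Summing over the noisy classes, removing the conditioning and using (6) gives
$$\mathbb E\sum_{x\text{ noisy},\ S'_x\text{ flat}}\log\nu(x)\le\frac{\kappa n}J+6n. \tag{9}$$

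**Step 6: conclusion.**
Consider the first two terms of (4) for a noisy item $x$.

- If $\Delta_x=0$, they total at most $a(x)$.
- If $x$ is exceptional, they total at most $2a(x)$.
- Otherwise $S'_x$ is not mixed, and by (3) it is not sharp. So it is flat.

Let $n_0$ be the number of erased items. Lemma 2.1 now gives
$$\log e(P)\le(1+o(1))A+\sum_{x\text{ exceptional}}a(x)+\sum_{x\text{ noisy},\ S'_x\text{ flat}}\log\nu(x)+2n+n_0\log n .$$
Here $\mathbb En_0\le n\Theta/M\le n/\log^2n$. By (5), (9) and $8n\le\kappa n/J$,
$$\mathbb E\log e(P)\le(1+3/J+o(1))\kappa n .$$
Finally, $\log e(P)\ge0$, and $\tau\ne\sigma$ with probability $1-o(1)$. Hence some outcome has $\tau\ne\sigma$ and $\log e(P)\le(1+4/J)\kappa n$. ∎

Together with the greedy construction, Lemma 3.3 determines the size of the largest code with no confusable pair. For $n\ll k\ll n\log n$, it is $n!\,2^{-(2+o(1))k}$.

## IV. Synchronization with Limited Feedback

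We next show how little feedback is needed to approach (1). As in Orlitsky's three-message scheme [6], the transmitter first reduces the receiver's uncertainty to a short list. The receiver then asks for a hash that separates the list.

Fix $b\ge1$ and a list size $t\ge2$, and let $s=\lceil2^b/\binom t2\rceil$. Keep each ranking independently with probability $p=\frac14\Gamma^{-1-1/t}$. Then discard every kept ranking that meets either of two conditions:

- together with $t$ other kept rankings, it extends a common admissible order;
- it is confusable with more than $\Gamma^{1-1/t}$ kept rankings.

By Lemma 2.3 and Markov's inequality, a kept ranking is discarded with probability at most $4^{-t}+1/4<1/2$. So there is a set $\mathcal C$ with $|\mathcal C|\ge p\,n!/2$ that contains at most $t$ extensions of any admissible order. Its confusability graph has a proper coloring by strings of $m=\lceil\log(\Gamma^{1-1/t}+1)\rceil$ bits.

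Encode the colors as distinct polynomials of degree less than $s$ over the field of size $2^{\max\{b,\lceil m/s\rceil\}}$, and fix $2^b$ points of this field. Cover $\mathbb S_n$ by colored copies of $\mathcal C$, as in Lemma 2.4.

> **Protocol 2: Limited Feedback Protocol**
> 1. The transmitter names a copy of $\mathcal C$ that contains $\sigma$.
> 2. The receiver lists the extensions of $P$ in that copy. It names one of the $2^b$ points at which their polynomials take distinct values.
> 3. The transmitter sends the value of the polynomial of $\sigma$ at that point.

**Theorem 4.1.** For fixed $b\ge1$ and $t\ge2$, and $k/n\to\infty$, Protocol 2 recovers $\sigma$ with $b$ feedback bits and at most
$$\Big(1+\frac1t+\frac{1-1/t}{s}+o(1)\Big)k$$
forward bits. In particular,
$$F_1\le(7/4+o(1))k\qquad\text{and}\qquad F_b\le(1+3\cdot2^{-b/3}+o(1))k .$$
If also $k\le\log n!$ and $b\to\infty$ at any rate, then $F_b=(1+o(1))k$.

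*Proof.* The listed rankings are pairwise confusable, so their polynomials are distinct. Two of these polynomials agree in at most $s-1$ points, and $(s-1)\binom t2<2^b$. Hence the point in step 2 exists, and step 3 identifies $\sigma$.

Step 1 costs $(1+1/t)\log\Gamma+O(\log n)$ bits, and step 3 costs at most $m/s+b+1$ bits. Since $\log\Gamma\le(1+o(1))k$, the general bound follows.

For $b=1$, take $t=2$, so that $s=2$. For general $b$, take $t=\lceil2^{b/3}\rceil$, so that $s\ge2^{b/3}/2$. The last claim follows from (1) and the monotonicity of $F_b$ in $b$. ∎

## V. Synchronization from Nearly Complete or Sparse Partial Orders

### A. Nearly complete orders

When $k$ is much smaller than $n$, the transmitter's main handicap is that it does not know where the uncertainty lies.

**Theorem 5.1.** For integers $2\le k\le n$, we have $F_0(n,k)=\Theta(k\log(2n/k))$.

*Proof.* Put $t=\lfloor k/2\rfloor$ and $m=\lfloor n/2\rfloor$, and consider $m$ disjoint adjacent pairs of the identity ranking. The $\binom mt$ rankings that swap exactly $t$ of these pairs are pairwise confusable. So are the $2^t$ rankings that swap a subset of the first $t$ pairs. Together these give the lower bound.

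For the upper bound, let $\tau$ be confusable with $\sigma$. By (2), the order $\sigma\wedge\tau$ has a chain of at least $n-k$ items. Choose a set $X$ of $k$ items whose complement is a chain. Then $\tau$ is determined by $\sigma$, the set $X$, the positions that $X$ occupies in $\tau$, and the order of $X$ in $\tau$. By Lemma 2.3 applied to $X$, there are at most $\Gamma(k,k)^2=2^{O(k)}$ choices for this order. The confusability graph therefore has degree at most $\binom nk^22^{O(k)}$, and greedy coloring finishes the proof. ∎

### B. Sparse orders

Let $k=Rn\log n$, with $0<R<1$ fixed. Protocol 1 sends at most $(2R+o(1))n\log n$ bits, so its guarantee stops improving on sending $\sigma$ outright at $R=1/2$. The true threshold is higher.

**Theorem 5.2.** For fixed $0<R<1$ and $k=Rn\log n$,
$$F_0(n,k)\ge\big(\min\{1,3R/2\}-o(1)\big)\,n\log n .$$
If $1/2\le R<2/3$, then
$$F_0(n,k)\le\Big(1-\big(\sqrt{2/3}-\sqrt R\big)^2+o(1)\Big)\,n\log n .$$
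Consequently, $F_0(n,k)=(1-o(1))n\log n$ if and only if $R\ge2/3$.

*Proof.* **Lower bound.** We adapt the argument of Beame and Huynh-Ngoc (see [10]) that two of any three rankings of $m$ items have a common subsequence of length at least $m^{1/3}$.

Take three rankings of $m$ items. Let $P_1,P_2,P_3$ be their pairwise meets, and let $v_1,v_2,v_3$ be the corresponding level functions. Any two items are comparable in some $P_i$, because two of the three rankings agree on them.

Fix a triple of levels $(v_1,v_2,v_3)$ and restrict to the items having these levels. Assign to each such item the lengths of the longest chains ending at it in the three restricted orders. Distinct items receive distinct triples of lengths. By Lemma 2.2(a), there are at most $m^32^{-v_1-v_2-v_3}$ such items. Summing over all triples of levels gives
$$\sum_x2^{v_1(x)+v_2(x)+v_3(x)}\le m^3(1+\log m)^3 .$$
Jensen's inequality and Lemma 2.2(b) then give
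$$\sum_{i=1}^3\log e(P_i)\le2m\log m+O(m\log\log m). \tag{10}$$

Now fix $0<\mu<\min\{1,3R/2\}$ and put $m=\lfloor n^\mu\rfloor$. Consider the rankings obtained from the identity by permuting items within $\lfloor n/m\rfloor$ disjoint intervals of length $m$. There are $2^{(\mu-o(1))n\log n}$ of them.

For these rankings, $e(\sigma\wedge\tau)$ is a product over the intervals. By (10), any three of them include a pair with
$$\log e(\sigma\wedge\tau)\le(2\mu/3+o(1))n\log n<k .$$
So each message serves at most two of them. Letting $\mu$ increase to $\min\{1,3R/2\}$ proves the lower bound.

**Upper bound.** Bukh and Zhou [11] constructed on the order of $n^{1/3}$ rankings whose pairwise common subsequences have length $O(n^{1/3})$. We recall such a family.

Choose an odd prime $p\in[n^{1/3},4n^{1/3}]$. Identify the items with distinct polynomials $\varphi$ of degree at most two over $\mathbb F_p$, and read residues as integers in $\{0,\dots,p-1\}$. For $s\in\mathbb F_p$, let $\pi_s$ sort the items lexicographically by $(\varphi(s),\varphi'(s),\varphi'')$.

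Let $s\neq t$. Along a common subsequence of $\pi_s$ and $\pi_t$, the pair $(\varphi(s),\varphi(t))$ is nondecreasing in both coordinates, so it takes at most $2p$ values. While this pair is fixed, each of $\varphi'(s)$ and $\varphi'(t)$ determines $\varphi$, so both strictly increase. Their sum is congruent to the constant $2(\varphi(t)-\varphi(s))/(t-s)$, and as an integer it can take at most two values. A common subsequence therefore has at most $4p$ items.

Fix $0<\gamma<1/3$ and $0<\delta<1$, and let $q=\lfloor n^\gamma\rfloor\le p$. For a word $f\in\{0,\dots,q-1\}^n$, let $\sigma_f$ sort the items by $f(x)$, breaking ties by $\pi_{f(x)}$. Greedily choose at least $q^{(1-\delta)n}2^{-n}$ words with pairwise Hamming distance at least $\delta n$.

For two chosen words $f$ and $g$, let $X=\{x:f(x)\ne g(x)\}$. Along a chain of $\sigma_f\wedge\sigma_g$ inside $X$, the pair $(f(x),g(x))$ takes at most $2q$ values, and each value occurs at most $4p$ times. Applying (2) to $X$ and using convexity,
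$$\log e(\sigma_f\wedge\sigma_g)\ge|X|\log\frac{|X|}{24pq}\ge\big(\delta(2/3-\gamma)-o(1)\big)n\log n .$$

If $\delta(2/3-\gamma)>R$, the chosen words thus give distinct rankings, no two of which are confusable. The transmitter names a copy of this code that contains $\sigma$. By Lemma 2.4, this costs at most $(1-\gamma(1-\delta)+o(1))n\log n$ bits. Take $\gamma=2/3-\sqrt{2R/3}$ and let $\delta$ decrease to $\sqrt{3R/2}$. Then $\gamma(1-\delta)$ tends to $(\sqrt{2/3}-\sqrt R)^2$, as required.

The final claim follows from these two bounds, from Protocol 1 for $R<1/2$, and from the trivial bound $F_0\le\lceil\log n!\rceil$. ∎

At $R=1/2$, Theorem 5.2 gives $F_0\le(2-\Omega(1))k$. So Theorem 3.1 cannot be extended to the whole range in which $2k\le n\log n$.

## VI. Conclusion

We have determined the leading term of the one-way cost of synchronizing a ranking with a receiver that holds a partial order, for $n\ll k\ll n\log n$. The cost is twice the genie-aided limit, and greedy coloring attains it. In this range, one feedback bit already gives a constant-factor saving, and any unbounded amount of feedback removes the factor of two. For $k=Rn\log n$, one-way protocols save a constant fraction of the full description exactly when $R<2/3$.

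We have not determined the exact one-way constant for fixed $R<2/3$, nor the optimal forward cost for a fixed $b\ge1$. Polynomial-time protocols that meet the bounds of Sections III and IV also remain to be found.
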